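# The price of convexity for Gaussian Mixture Models with unknown diagonal covariances

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Beurling-LASSO (BLASSO) estimates a Gaussian mixture with unknown diagonal covariances through a convex program over measures, penalized by a weighted total variation norm. Its guarantees require separated components, whereas the statistical problem has polynomial rates without any separation. We prove that no choice of weight closes this gap. In every dimension and for every weight, some three-component mixture is estimated with error at least $(\ln n)^{-A}$, even with an oracle regularization parameter. The same holds for penalized maximum likelihood, and for the best configuration of polylogarithmically many particles. On the line, for weights that decrease with the variance, the separation needed for a polynomial rate has exact order $(\ln\ln n)^{-1/2}$. The corresponding sample size is therefore doubly exponential. The normalizing weight used in the literature is inconsistent below a fixed separation. The proofs exploit the heat equation satisfied by dual certificates.

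## 1 Introduction

This paper determines how much separation the BLASSO needs to estimate a Gaussian mixture with unknown variances, when its penalty is chosen as well as possible. We begin with the estimator and the question it raises.

**The Beurling-LASSO for Gaussian mixtures.** The BLASSO [3, 4] replaces a nonconvex search over finitely many components by a convex problem over measures. Giard, De Castro and Marteau [2] extended it to mixtures with unknown diagonal covariances. Their penalty is $\int W\,d\mu$, where $\mu$ is the mixing measure and the weight $W$ normalizes the Gaussian features. Giard, De Castro, Denis and Marteau [1] solve this problem by Riemannian Conic Particle Gradient Descent (CPGD, see [5]) and prove local exponential convergence. Both the recovery guarantees and the verification of the convergence assumptions use a separation condition on the target.

**The separation question.** The experiments of [1, Section 4] show a phase transition: when the components overlap, a thousandfold increase of the sample size brings little improvement. Its authors suggest that this reflects the difficulty of the recovery problem. The barrier could also come from the particular weight, or from the convex formulation itself. This matters for the search for globally convergent algorithms, since such algorithms return the convex solution. We show that the convex formulation has a barrier of its own, exponentially worse than the statistical one.

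**Related works.** For a known variance on the line, convex methods need no separation. Positive spikes can be super-resolved [6, 7], and a semidefinite program attains the minimax rate [8].

For unknown covariances, polynomial rates are attained by nonconvex methods [9]. Nguyen, Le, Rinaldo and Ho [10, Theorem 7.7] recently found the minimax $W_1$ rate. For three components with proportions bounded below and separation $\Delta$, it is
$$\min\{n^{-1/20},\ n^{-1/2}\Delta^{-9}\}. \tag{1}$$
Overfitting by a bounded number of components gives slower rates that remain polynomial [10, 11].

The closest negative observation is due to Poon and Peyré [12]. They found numerically that, for two merging Gaussian components with unknown variances, a natural candidate certificate can be degenerate. Nguyen and Nguyen [13] describe the null space of the location-scale mixing operator through the heat equation and Brownian motion. Neither work bounds the statistical error of penalized estimators from below. Lower bounds for whole classes of penalties are known in sparse regression [14, 15], by different methods.

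Three of our tools have familiar ancestors. Bounding the oscillation of a certificate by complex analysis is in the spirit of [16]. Lemma A.3 contains a fourth-order relative of the Li–Yau inequality [17]. Our upper bounds follow the interpolation method of [4, 18].

**Outline of the paper and main results.** Section 2 defines the estimators. Section 3 states the results, which the following table summarizes.

| Estimator | Separation needed for a polynomial rate |
|---|---|
| Unrestricted | none, by (1) |
| BLASSO with the best weight, any dimension | $(\ln n)^{-\Theta(1)}$ (Theorem 3.1) |
| BLASSO with the best nonincreasing function of the variance, $d=1$ | $\Theta\big((\ln\ln n)^{-1/2}\big)$ (Theorem 3.2) |
| BLASSO with the weight of [1, 2], $d=1$ | at least a constant (Proposition 3.3) |

Section 4 discusses the scope of these results. The proofs are in the appendix.

## 2 Estimation problem

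### 2.1 Framework

**Model.** Fix $T>0$ and $0<v_-<v_+$, and let
$$\mathcal X=[-T,T]^d\times[v_-,v_+]^d .$$
A point $x=(t,v)$ consists of a mean and a vector of variances. We write $g_v$ for the density of $\mathcal N(0,\operatorname{diag}v)$ and identify a scalar $s$ with $(s,\dots,s)$. A measure $\mu$ on $\mathcal X$ defines the mixture
$$\Phi\mu=\int g_v(\cdot-t)\,d\mu(t,v).$$
We observe i.i.d. points $X_1,\dots,X_n$ with density $\Phi\mu^0$ and empirical measure $P_n$. The constants $c,C>0$ depend only on $\mathcal X$ and may change between lines.

**Optimization problem.** A *weight* is a lower semicontinuous function $W:\mathcal X\to[0,+\infty]$, not identically infinite. It may depend on $n$ but not on the data. Infinite values allow grids and other constraints on the support. For $\kappa>0$, we minimize
$$J(\mu)=F(\mu)+\kappa\int W\,d\mu, \tag{$\mathcal P$}$$
with one of two data fidelity terms:
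$$F(\mu)=\tfrac12\big\|g_{\tau^2/2}*(\Phi\mu-P_n)\big\|_{L^2}^2,\qquad \mu\ge0,\quad 0<\tau^2\le v_-, \tag{LS}$$
$$F(\mu)=-\frac1n\sum_i\ln\Phi\mu(X_i),\qquad \mu\text{ a probability measure}. \tag{ML}$$
For (ML) we set $\tau=0$. After the change of variable $\mu\mapsto W_0\mu$, the BLASSO of [1, 2] is (LS) with
$$W_0(v)=\prod_{k=1}^d(2\pi)^{-1/4}(2v_k+\tau^2)^{-1/4}.$$

**Separation and loss.** As in [10], a discrete measure is *$\Delta$-separated* if any two of its atoms satisfy
$$|t-t'|+|v-v'|^{1/2}\ge\Delta.$$
Let $\mathcal G_\Delta$ be the set of $\Delta$-separated measures $\frac13(\delta_{x_1}+\delta_{x_2}+\delta_{x_3})$ on $\mathcal X$.

The loss $\|\mu-\mu^0\|_{BL}$ is the supremum of $\int\varphi\,d(\mu-\mu^0)$ over 1-Lipschitz functions with $|\varphi|\le1$. For probability measures it is at most $W_1$. If $\mu^0(\{x_j\})\ge1/3$ and $\varepsilon\le1$, testing with $(\varepsilon-|x-x_j|)_+$ gives
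$$\|\mu-\mu^0\|_{BL}\le\varepsilon/4\quad\Longrightarrow\quad\mu(B(x_j,\varepsilon))\ge1/12. \tag{2}$$

Throughout,
$$R=\lceil\ln n\rceil,\qquad K=R^{24}.$$
A sample is *regular* if it lies in $[-R,R]^d$. For large $n$ this has probability at least $1-1/n$, whatever the target.

### 2.2 Certificates and the heat equation

The optimality conditions take the same form for both fidelities. The proof is in Appendix A.1.

**Lemma 2.1.** *Problem $(\mathcal P)$ has a solution, and every solution has mass at most $C$. There is a function*
$$\eta(t,v)=a_0+\kappa^{-1}\,g_{v+\tau^2}*\Big(\sum_{i=1}^na_i\delta_{X_i}-\Phi\mu'\Big)(t), \tag{3}$$
*with $\mu'\ge0$ supported in $\mathcal X$ and of mass at most $C$, such that $\eta\le W$ on $\mathcal X$ and*
$$\kappa\int(W-\eta)\,d\mu\le J(\mu)-\min J\qquad\text{for every feasible }\mu. \tag{4}$$
*For a regular sample and large $n$, one has $e^{-R^3}\le a_i\le e^{R^3}$ for $1\le i\le n$.*

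We call $\eta$ the *certificate*. It is *caloric*:
$$\partial_{v_k}\eta=\tfrac12\partial_{t_k}^2\eta,\qquad \eta(\cdot,v+s)=g_s*\eta(\cdot,v).$$
By (2) and (4), an accurate solution forces $\eta$ to touch $W$ from below near every atom of the target. Our lower bounds show that one obstacle $W$ cannot allow such contacts for all targets.

## 3 Theoretical analysis of the estimator

### 3.1 Arbitrary weights

The first theorem holds in every dimension. Its proof is given in Appendix B.

**Theorem 3.1 (No weight gives a polynomial rate).**

*Lower bound.* There are $A=A(d)$ and $n_0=n_0(\mathcal X)$ with the following property. Let $n\ge n_0$, and fix any weight $W$, either fidelity, and $\tau$. Then there is $\mu^0\in\mathcal G_\Delta$, with $\Delta=(\ln n)^{-A}$, such that with probability at least $1-1/\ln n$,
$$\|\mu-\mu^0\|_{BL}\ge(\ln n)^{-A}$$
holds simultaneously for all $\kappa>0$ and all feasible $\mu$ satisfying one of these conditions:

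1. $J(\mu)\le\min J+\exp(-(\ln n)^A)$;
2. $\mu$ minimizes $J$ among feasible measures with at most $p$ atoms, for some $p\ge(\ln n)^A$.

*Upper bound.* For each $\Delta\in(0,1]$ there is a weight such that the solutions $\hat\mu$ of (LS), with $\tau^2=v_-$ and $\kappa=n^{-3/5}$, satisfy
$$\mathbb E\|\hat\mu-\mu^0\|_{BL}\le\exp(C\Delta^{-10})\,n^{-1/5}$$
for every $\Delta$-separated probability measure $\mu^0$, with any number of atoms.

On the class used in the lower bound, the rate (1) is $n^{-1/2}$ up to logarithms. Thus a weighted BLASSO can converge logarithmically where a nearly parametric rate is available. Accuracy $\varepsilon$ on all three-component mixtures costs it at least $\exp(\varepsilon^{-1/A})$ observations, against a power of $1/\varepsilon$ for moment methods.

The reason is as follows. Recovering a close pair of components forces the upper envelope of all certificates to be almost a supermartingale along one step of a simple random walk. Chaining these steps from a wider third component shows that the certificates of different samples nearly coincide. Samples of size $n$ cannot agree to that precision.

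**Remark (Consequence for particle methods).** Condition 2 concerns the objective that CPGD minimizes. Global convergence with many particles, a question left open in [1], would lead to the measures covered by the lower bound. Without separation, limiting the number of particles is a form of regularization that no weight can replace.

### 3.2 Weights depending on the variance only

The weight in the upper bound of Theorem 3.1 depends on the mean, and so favors an arbitrary origin. It is more natural to use, as $W_0$ does, a nonincreasing function of the variance. For this class we find the exact order of the threshold. The proof is given in Appendix C.

**Theorem 3.2 (A doubly exponential threshold).** Let $d=1$.

*Lower bound.* Let $n\ge n_0(\mathcal X)$ and let $W=W(v)$ be any finite nonincreasing weight. There is $\mu^0\in\mathcal G_\Delta$, with $\Delta=c(\ln\ln n)^{-1/2}$, such that
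$$\|\hat\mu-\mu^0\|_{BL}\ge(\ln n)^{-50}$$
for every regular sample, either fidelity, all $\kappa$ and $\tau$, and every solution $\hat\mu$.

*Upper bound.* Let $\Delta\in(0,1]$, let $D$ be a large absolute constant, and set
$$W(v)=\exp\Big(\tfrac12D^2\,e^{D^2(v_+-v)/\Delta^2}\Big).$$
The solutions of (LS), with $\tau^2=v_-$ and $\kappa=n^{-3/5}$, satisfy
$$\mathbb E\|\hat\mu-\mu^0\|_{BL}\le\exp\big(e^{C/\Delta^2}\big)\,n^{-1/5}$$
for every $\Delta$-separated probability measure $\mu^0$.

For a large enough constant $C$, separation $C(\ln\ln n)^{-1/2}$ gives the rate $n^{-1/5+o(1)}$. Separation $c(\ln\ln n)^{-1/2}$ allows only a logarithmic rate. The polynomial regime therefore starts at
$$n=\exp\exp\big(\Theta(\Delta^{-2})\big).$$

The second exponential comes from an uncertainty principle. Three nearly aligned components force $W$ to decay at a fast exponential rate $q(v)$. Below a wider component, the certificate then oscillates in $t$ at frequency about $\sqrt{2q}$, with bandwidth about $|(\ln q)'|^{1/2}$. To peak at two points at distance $\Delta$ and in opposite phase, it needs bandwidth $1/\Delta$. Hence $q$ itself must be exponential in $\Delta^{-2}$.

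### 3.3 The normalizing weight

For $W_0$, no sample size is sufficient. The proof is given in Appendix D.

**Proposition 3.3.** Let $d=1$, and consider (LS) with the weight $W_0$.

*Three components.* There are $\Delta,\varepsilon_0>0$ and $\mu^0\in\mathcal G_\Delta$ such that $\|\hat\mu-\mu^0\|_{BL}\ge\varepsilon_0$ for every $n$, every sample, all $\kappa$ and $\tau$, and every solution $\hat\mu$.

*Two components.* Let $\bar v=(v_-+v_+)/2$ and $\mu^0=\frac12(\delta_{(-\Delta,\bar v)}+\delta_{(\Delta,\bar v)})$. If $n$ is large and $\Delta\le(\ln n)^{-170}$, then
$$\|\hat\mu-\mu^0\|_{BL}\ge\Delta(\ln n)^{-170}$$
for every regular sample, all $\kappa$ and $\tau$, and every solution $\hat\mu$.

The first statement holds for all data, so the estimator is inconsistent on an open set of three-component mixtures. Up to scaling, the second concerns the family of targets in the phase transition experiment of [1].

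**Remark (Size of the obstruction).** An explicit computation is possible when the means are unconstrained and $W(v)=v^{-1/4}$. Suppose that a bounded caloric $\eta\le W$ on $\mathbb R\times[0.3,2]$ touches $W$ at $(0,1)$ and $(\pm a,1)$. Put $P=W(0.3)-\eta$. Then $e^{t^2/1.4}P(t,1)$ is the Laplace transform of a positive measure, so its fourth derivative is nonnegative. Since $P_{tt}(0,1)=-2W'(1)=1/2$, Taylor's formula gives
$$a^2/4\le(0.3^{-1/4}-1)(e^y-1-y),\qquad y=a^2/1.4 .$$
This fails for $0<a\le1.3$. Three components spaced by $1.3$ standard deviations already have no such certificate.

**Positioning relative to [1, 2].** Those works give a sufficient separation for one weight. The results above show that a separation is necessary for that weight, and they quantify what any other weight can gain. No result of [1, 2] is used in the proofs.

## 4 Discussion and open problems

**Scope.** The lower bounds concern penalties that are linear in the mixing measure and depend on the data only through $\kappa$. They do not cover iterative reweighting, interactions between particles, or post-processing of the fitted density. They concern parameter estimation, and are compatible with the density estimation rates of [2].

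**Exponents.** The order of the separation in Theorem 3.2 is sharp. The powers of $\ln n$ are not optimized, and the best exponent of $\Delta$ in Theorem 3.1 is open. These asymptotic statements do not locate the transition observed in [1] with few particles.

**Higher dimensions.** Theorem 3.2 and Proposition 3.3 are proved on the line only. The sharp threshold for $d\ge2$, with diagonal or full covariances, remains to be found.

## References

1. R. Giard, Y. De Castro, R. Denis, C. Marteau. Riemannian gradient descent for Gaussian mixture models with unknown diagonal covariances. arXiv:2609.30220.
2. R. Giard, Y. De Castro, C. Marteau. Gaussian mixture model with unknown diagonal covariances via continuous sparse regularization. arXiv:2509.12889.
3. Y. De Castro, F. Gamboa. Exact reconstruction using Beurling minimal extrapolation. *J. Math. Anal. Appl.*, 2012.
4. E. Candès, C. Fernandez-Granda. Towards a mathematical theory of super-resolution. *Comm. Pure Appl. Math.*, 2014.
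5. L. Chizat. Sparse optimization on measures with over-parameterized gradient descent. *Math. Program.*, 2022.
6. G. Schiebinger, E. Robeva, B. Recht. Superresolution without separation. arXiv:1506.03144.
7. Q. Denoyelle, V. Duval, G. Peyré. Support recovery for sparse super-resolution of positive measures. *J. Fourier Anal. Appl.*, 2017.
8. Y. Wu, P. Yang. Optimal estimation of Gaussian mixtures via denoised method of moments. *Ann. Statist.*, 2020.
9. A. Moitra, G. Valiant. Settling the polynomial learnability of mixtures of Gaussians. *FOCS*, 2010.
10. H. Nguyen, D. Le, A. Rinaldo, N. Ho. Separation-dependent minimax rates for finite location-scale Gaussian mixtures. arXiv:2612.46005.
11. N. Ho, X. Nguyen. Convergence rates of parameter estimation for some weakly identifiable finite mixtures. *Ann. Statist.*, 2016.
12. C. Poon, G. Peyré. Multi-dimensional sparse super-resolution. arXiv:1709.03157.
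13. N. N. Nguyen, X. Nguyen. Identifiability of infinite location-scale Gaussian mixtures. arXiv:2611.29836.
14. Y. Zhang, M. Wainwright, M. Jordan. Optimal prediction for sparse linear models? Lower bounds for coordinate-separable M-estimators. *Electron. J. Stat.*, 2017.
15. M. Celentano, A. Montanari. Fundamental barriers to high-dimensional regression with convex penalties. *Ann. Statist.*, 2022.
16. Y. Polyanskiy, Y. Wu. Self-regularizing property of nonparametric maximum likelihood estimator in mixture models. arXiv:2008.08244.
17. P. Li, S.-T. Yau. On the parabolic kernel of the Schrödinger operator. *Acta Math.*, 1986.
18. C. Poon, N. Keriven, G. Peyré. The geometry of off-the-grid compressed sensing. *Found. Comput. Math.*, 2023.
19. C. Bayer, J. Teichmann. The proof of Tchakaloff's theorem. *Proc. Amer. Math. Soc.*, 2006.

---

# Appendix

## A Technical lemmas and definitions

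In every statement involving $R$ or $K$, the integer $n$ is large in terms of $\mathcal X$.

### A.1 Proof of Lemma 2.1

For (LS),
$$F(\mu)-F(0)=\tfrac12\iint g_{v+v'+\tau^2}(t-t')\,d\mu\,d\mu-\int (g_{v+\tau^2}*P_n)(t)\,d\mu\ \ge\ c\|\mu\|^2-C\|\mu\|. \tag{5}$$
So $J(\mu)\le J(0)$ implies $\|\mu\|\le C$. For both fidelities, a solution $\hat\mu$ exists by weak compactness and lower semicontinuity.

Let $F'$ be the first variation of $F$ at $\hat\mu$, and put $\eta=a_0-F'/\kappa$. This has the form (3):

- For (LS), take $a_0=0$, $a_i=1/n$ and $\mu'=\hat\mu$.
- For (ML), take $a_i=1/(n\Phi\hat\mu(X_i))$ and $\mu'=0$, and choose $a_0$ so that $\int(W-\eta)\,d\hat\mu=0$. On regular samples, $e^{-CR^2}\le\Phi\hat\mu(X_i)\le C$.

Differentiate $J$ in the directions $\delta_x$ and $\pm\hat\mu$ for (LS), and $\delta_x-\hat\mu$ for (ML). This gives $\eta\le W$ and $\int(W-\eta)\,d\hat\mu=0$. Convexity of $F$ then gives (4). ∎

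### A.2 Certificates are never flat

**Lemma A.1.** *Let $f$ be entire, with $|f|\le B$ on $\{|z|\le4r\}$ and $|f|\le\varepsilon$ on an interval $I\subset[-r,r]$ of length $\ell$. For every integer $m\ge1$ and every $|z|\le r$,*
$$|f(z)|\le2B(2/3)^m+(12r/\ell)^m\varepsilon .$$

*Proof.* Interpolate $f$ at $m$ points of $I$ spaced by $\ell/m$. By Lagrange's formula, the interpolant at $z$ is bounded by
$$\varepsilon\,\frac{(4rm/\ell)^{m-1}}{(m-1)!}\le\varepsilon(4er/\ell)^{m-1}.$$
Hermite's remainder formula on the circle of radius $4r$ bounds the error by $\frac43B(2/3)^m$. ∎

**Lemma A.2.** *Let $u=a_0+g_{v+\tau^2}*(\psi-\Phi\mu')$, where $\psi$ and $\mu'$ are signed measures on $[-R,R]^d$ and $\mathcal X$ with $\|\psi\|+\|\mu'\|\le1$. Suppose that, for some $v\in[v_-,v_+]^d$,*
$$\int_{[-1/K,1/K]^d}|u(t,v)|\,dt\le e^{-K}.$$
*Then $\big|\int e^{\lambda z_1}d\psi(z)\big|\le e^{-R^{15}}$ for $0\le\lambda\le R^7$.*

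*Proof.* The function $u(\cdot,v)$ is $C$-Lipschitz. So $|u|\le Ce^{-K/(d+1)}$ on the cube, and $|a_0|\le C$.

For a unit vector $\theta$, the function $z\mapsto u(z\theta,v)$ is entire and bounded by $Ce^{C|z|^2}$. Lemma A.1 with $r=R^8$, $\ell=1/K$ and $m=R^{20}$ gives $|u(t,v)|\le e^{-cR^{20}}$ for $|t|\le r$. For $|t|\ge r$ we have $|u(t,v)-a_0|\le Ce^{-c|t|^2}$. Hence
$$|a_0|\le e^{-cr^2},\qquad \|u(\cdot,v)-a_0\|_{L^1}\le e^{-cr^2}.$$

Let $f(\zeta)=\int e^{-i\zeta z_1}d\psi(z)$. Taking Fourier transforms gives, for real $\zeta$,
$$|f(\zeta)|\le e^{-v_-\zeta^2/2}+e^{v_+\zeta^2-cr^2}.$$
Thus $|f|\le e^{-c_2r^2}$ on $[c_1r/2,c_1r]$ for suitable $c_1,c_2>0$. Also $|f(\zeta)|\le e^{R|\zeta|}$ on $\mathbb C$. Apply Lemma A.1 with radius $c_1r$ and $m=\lfloor c_2r^2/7\rfloor$. It gives $|f|\le e^{-cR^{16}}$ on the disc of radius $c_1r\ge R^7$. ∎

Let $\eta$ be the certificate of a regular sample, and let $a\in\mathbb R$. The function $u=\kappa e^{-2R^3}(\eta-a)$ has the form of Lemma A.2, with oscillation at most $1$ and $\int d\psi\ge e^{-3R^3}$. The conclusion of the lemma fails at $\lambda=0$, so for every $v$,
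$$\int_{[-1/K,1/K]^d}|\eta(t,v)-a|\,dt>e^{-K}\operatorname{osc}\eta . \tag{6}$$
Here the oscillation is taken over $\mathbb R^d\times[v_-,v_+]^d$.

### A.3 Caloric functions on the line

The constants in this subsection are absolute.

**Lemma A.3.** *Let $P\ge0$ be smooth and caloric on $[-3,3]\times[0,s]$, with $1/2\le s\le5$. Then*
$$\int_{-2}^2P(z,0)\,dz\le CP(t,s)\qquad\text{for }|t|\le2, \tag{7}$$
$$P_{tt}\ge-CP\quad\text{and}\quad P_{tttt}\ge-CP\qquad\text{at }(t,s),\ |t|\le1. \tag{8}$$

*Proof.* Green's formula reads
$$P(t,s)=\int_{-3}^3p_s(t,z)P(z,0)\,dz+\sum_\pm\int_0^sk_\sigma(\pm t)P(\pm3,s-\sigma)\,d\sigma .$$
Here $p_s>0$ is the Dirichlet heat kernel, and
$$k_\sigma(t)=-\sum_{j\in\mathbb Z}g_\sigma'(3-t+12j)>0$$
is the density of the exit time through the right endpoint. Since $p_s\ge c$ on $[-2,2]^2$, we get (7).

It suffices to check (8) for each kernel. The sine series gives $|\partial_t^jp_s(t,z)|\le C(3-|z|)$ for $j\le4$. Hopf's lemma gives $p_s(t,z)\ge c(3-|z|)$ for $|t|\le1$.

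As $\sigma\to0$, the term $j=0$ dominates in $k_\sigma''$ and $k_\sigma''''$, uniformly for $|t|\le1$, and it is positive. For $\sigma$ bounded away from $0$, the inequalities follow from positivity and compactness. ∎

For a nonincreasing weight, write $w(a,b)=W(a)-W(b)$.

**Lemma A.4 (Three nearly aligned contacts).** *Let $\gamma$ be small and $0<h\le\gamma^4$. Let $W=W(v)$ be nonincreasing, and let $\eta\le W$ be caloric on $[-3,3]\times[v-1,v+1]$. Suppose that $\eta=W$ at some point within $h$ of each of $(0,v)$, $(-\gamma,v+4h)$ and $(\gamma,v+4h)$. Then*
$$w(v+h,v+3h)\le C\gamma^2\big[h\,w(v-1,v+5h)+w(v-h,v+5h)\big]. \tag{9}$$

*Proof.* Call the contact points $(t_0,v_0)$, $(t_1,v_1)$ and $(t_2,v_2)$, so that $t_1<t_0<t_2$. Put
$$P=W(v-1)-\eta\ge0,\qquad\Omega=w(v-1,v+5h),\qquad w'=w(v-h,v+5h).$$
Fix a level $s\in[v_0,v+3h]$. For $i=1,2$ we have $P(t_i,v_i)\le\Omega$ and $0\le v_i-s\le6h$. By (8), $P_v\ge-CP$, so
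$$P(t_i,s)\le(1+Ch)\Omega .$$
The bound $P_{tt}\ge-CP$ then gives $P(\cdot,s)\le2\Omega$ on $[t_1,t_2]$. Moreover $\eta\le W$ gives $P(t_0,s)\ge\Omega-w'$.

Let $\beta$ be the triangular probability density on $[t_1,t_2]$ with apex at $t_0$. The integral $\int P_{tt}\beta$ is twice the second divided difference of $P(\cdot,s)$ at the three points. Hence
$$\int P_{tt}\,\beta\le C\gamma^{-2}(h\Omega+w').$$

By (8), the function $f=P_{tt}+C_1\Omega(1+(t-t_0)^2)$ is nonnegative and convex on $[t_1,t_2]$ for a suitable $C_1$. The density $\beta$ dominates a function that is symmetric about $t_0$ and has mass at least $1-3h/\gamma$. So $(1-3h/\gamma)f(t_0)\le\int f\beta$, which gives
$$P_{tt}(t_0,s)\le C\gamma^2\Omega+C\gamma^{-2}w'.$$

Finally,
$$w(v+h,v+3h)\le P(t_0,v+3h)-P(t_0,v_0)=\tfrac12\int_{v_0}^{v+3h}P_{tt}(t_0,s)\,ds,$$
and $h\gamma^{-2}\le\gamma^2$. ∎

**Lemma A.5 (Narrow band).** *Let $\xi\ge1$, and let $u$ be caloric on $[-2,2]\times[-1/\xi,1/\xi]$ with*
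$$\int_{-2}^2|u(t,s)|\,dt\le e^{-\xi^2s/2}.$$
*Then $|\nabla u|\le C\xi^2$ for $|t|\le1$ and $|s|\le1/(16\xi^2)$. If $r\le1$ is a positive odd multiple of $\pi/\xi$, then*
$$|u(r/2,0)+u(-r/2,0)|\le Cr .$$

*Proof.* Write $\rho=\big||\zeta|-\xi\big|$. We claim that for all $\chi\in C_c^\infty(-2,2)$ and all integers $m\ge0$,
$$|\widehat{\chi u}(\zeta,s)|\le C_{\chi,m}\,e^{-\xi^2s/2}(1+\rho)^{-m}\qquad\text{for }|s|\le2^{-m}/\xi .$$
The case $m=0$ is the hypothesis. Assume the claim for $m$. We have
$$(\chi u)_s=\tfrac12(\chi u)_{tt}-(\chi'u)_t+\tfrac12\chi''u.$$
So $Y=e^{\xi^2s/2}\widehat{\chi u}$ solves $Y'+\lambda Y=E$, where
$$\lambda=\tfrac12(\zeta^2-\xi^2),\qquad|\lambda|=\tfrac12\rho(|\zeta|+\xi),\qquad|E|\le C(1+|\zeta|)(1+\rho)^{-m}.$$
For $\rho\le1$ there is nothing to prove. For $\rho\ge1$, integrate from $-2^{-m}/\xi$ if $\lambda>0$, and from $2^{-m}/\xi$ if $\lambda<0$. For $|s|\le2^{-m-1}/\xi$, this yields
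$$|Y|\le Ce^{-2^{-m-2}\rho}+\sup|E|/|\lambda|\le C(1+\rho)^{-m-1},$$
which proves the claim.

Take $m=4$ and $\chi=1$ near $[-1,1]$. Fourier inversion and $u_s=u_{tt}/2$ give the gradient bound. The sum $u(r/2,0)+u(-r/2,0)$ equals $\frac1\pi\int\widehat{\chi u}(\zeta,0)\cos(\zeta r/2)\,d\zeta$, and $|\cos(\zeta r/2)|\le r\rho/2$. ∎

### A.4 From certificates to upper bounds

Let $\tau^2=v_-$ and $N\ge1$. Call $\eta$ *$N$-admissible* if $\eta(\cdot,v)=g_{v+\tau^2/2}*p$ for a function with $|p(z)|\le e^{N^2+N|z|}$. Such an $\eta$ is $e^{CN^2}$-Lipschitz on $\mathcal X$.

**Lemma A.6.** *Let $W\ge1$, and let $\mu^0$ be a probability measure with atoms $x_1,\dots,x_s$. Suppose that for every $z\in[-1,1]^s$ there is an $N$-admissible $\eta_z$ with $\eta_z(x_j)=z_jW(x_j)$. Suppose also that, for $z=\mathbf 1$,*
$$W(x)-\eta_{\mathbf 1}(x)\ge c\min_j|x-x_j|^2\qquad\text{on }\mathcal X.$$
*Then (LS) with $\kappa=n^{-3/5}$ satisfies $\mathbb E\|\hat\mu-\mu^0\|_{BL}\le e^{CN^2}n^{-1/5}$.*

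*Proof.* Put
$$f=g_{\tau^2/2}*\Phi(\hat\mu-\mu^0),\qquad b=g_{\tau^2/2}*(P_n-\Phi\mu^0),\qquad\mathcal E=\int(W-\eta_{\mathbf 1})\,d\hat\mu .$$
Then $\mathbb E\|b\|_2^2\le C/n$ and $|f(z)|\le Ce^{-c|z|^2}$. For $N$-admissible $\eta$, Hölder's inequality gives
$$\Big|\int\eta\,d(\hat\mu-\mu^0)\Big|=\Big|\int pf\Big|\le\|f\|_2^{4/5}\,\big\||p||f|^{1/5}\big\|_{5/3}\le e^{CN^2}\|f\|_2^{4/5}.$$
The inequality $J(\hat\mu)\le J(\mu^0)$ therefore implies
$$\tfrac12\|f\|_2^2+\kappa\mathcal E\le\|f\|_2\|b\|_2+\kappa e^{CN^2}\|f\|_2^{4/5}.$$
By Young's inequality and $\kappa^{5/3}=1/n$, we get $\mathbb E\|f\|_2^2+\kappa\,\mathbb E\mathcal E\le e^{CN^2}/n$.

Given a test function $\varphi$, take $z_j=\varphi(x_j)/W(x_j)$. The function $\varphi-\eta_z$ vanishes at the atoms and is $e^{CN^2}$-Lipschitz. By Cauchy–Schwarz,
$$\Big|\int\varphi\,d(\hat\mu-\mu^0)\Big|\le e^{CN^2}\big(\|f\|_2^{4/5}+\mathcal E^{1/2}\big).$$
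Take the supremum over $\varphi$, then expectations. ∎

## B Proof of Theorem 3.1

### B.1 Lower bound

**Targets.** Set
$$\ell=K^{-3},\qquad B=d+5,\qquad s_0=\ell^{3B},\qquad h=\ell^{7B},\qquad\varepsilon=h^4,\qquad Q=[-T/2,T/2]^d .$$
Write $[t,s]$ for the point $(t,\bar v-s)$, where $\bar v=(v_-+v_+)/2$. Let $o=[0,0]$, and let $e_1,\dots,e_d$ be the coordinate vectors. Consider the targets in $\mathcal G_h$ with atoms
$$o,\qquad[t+he_k,\ s+h^2e_k],\qquad[t-he_k,\ s+h^2e_k].$$
Here $1\le k\le d$, and $(t,s)$ runs over a finite $\varepsilon$-net of $Q\times[s_0,2K^{-2}]^d$.

Call a regular sample *successful* for a target $\mu^0$ if there are $\kappa>0$ and a feasible $\mu$ with
$$J(\mu)\le\min J+e^{-4K}\qquad\text{and}\qquad\|\mu-\mu^0\|_{BL}\le\varepsilon/4. \tag{10}$$

Let $M=\max_iX_{i,1}$. The first marginal of the mixture has hazard rate at most $CR$ on $[-R,R]$, and $ny^{n-1}(1-y)\le1$ on $[0,1]$. So the density of $M$ is at most $CR$ on $[-R,R]$.

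We will find a target for which the values of $M$ over successful samples lie in an interval of length $2R^{-3}$. For this target, (10) is impossible outside an event of probability $CR^{-2}+1/n\le1/\ln n$.

**Normalized certificates.** Suppose that no such target exists. For each target, choose two successful samples whose values of $M$ differ by more than $2R^{-3}$, together with their $\kappa$ and their certificate. In this finite family, let $\eta_*$ be a certificate with the smallest parameter $\kappa_*$. Define
$$\mathcal U=\{\kappa_*e^{-2R^3}(\eta-\eta_*)\},\qquad\bar u=\max_{u\in\mathcal U}u\ \ge0.$$
Each $u\in\mathcal U$ has the form of Lemma A.2. All certificates lie below the same $W$, so (2) and (4) give the following contact property.

(∗) *Within $\varepsilon$ of each atom of the target of $u$, there is a point where $\bar u-u\le e^{-4K}$.*

Applying (∗) to $u$ and to the zero function shows that $u\ge-e^{-4K}$ somewhere and $u\le e^{-4K}$ somewhere. Hence $|u|\le C$ on $\mathbb R^d\times[v_-,v_+]^d$.

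For scalar $S$, put
$$m(S)=e^{-3K}+\max_{u\in\mathcal U}\int|u[t,S]|\,g_S(t)\,dt .$$
We claim that, for every multiple $S$ of $\ell$ in $[K^{-2},2K^{-2}]$,
$$m(S)\le e^{-3K}+\tfrac1{10}\,m(S+\ell). \tag{11}$$
Fix such an $S$, and write $S'=S+\ell$ and $E=\ell^{-4-d}m(S')$.

**Step 1: derivatives.** For $t\in Q$ and $s\in[0,S]^d$, let
$$G(t,s)=\sup\big\{|\partial_t^\alpha u[t',s']|:\ u\in\mathcal U,\ |\alpha|\le4,\ |t'-t|\le\ell^2,\ |s'-s|\le\ell^2\big\}.$$
By the heat equation, $G$ also controls two derivatives in $s$.

Use the identity $u[\cdot,s']=g_{S'-s'}*u[\cdot,S']$. Integration points $z\notin2Q$ contribute at most $e^{-cK^2}$ to these derivatives. For $z\in2Q$,
$$|\partial^\alpha g_{S'-s'}(t'-z)|\le C\ell^{-4}g_{S'-s}(t-z),$$
because all the variances involved are at least $\ell/2$. Therefore
$$G(t,s)\le e^{-cK^2}+C\ell^{-4}\max_u\int_{2Q}|u[z,S']|\,g_{S'-s}(t-z)\,dz .$$

For $s\in(0,S]^d$, with operations taken coordinatewise,
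$$g_s(t)\,g_{S'-s}(t-z)=g_{S'}(z)\,g_\sigma(t-sz/S'),\qquad\sigma=s(S'-s)/S'.$$
Moreover,
$$\int\sup_{z\in2Q}g_\sigma(t-sz/S')\,dt=\prod_k\Big(1+\frac{2Ts_k/S'}{\sqrt{2\pi\sigma_k}}\Big)\le C\ell^{-d/2}.$$
We conclude that
$$G(0,0)\le E,\qquad\int_QG(t,s)g_s(t)\,dt\le E. \tag{12}$$

**Step 2: one step of the walk.** Let $t\in Q$, $s\in[s_0,S]^d$ and $k\le d$. Take $u$ associated with the nearest point of the net and with the direction $k$. By (∗),
$$\bar u\le u+C\varepsilon G(t,s)+e^{-4K}\qquad\text{at both points }[t\pm he_k,\ s+h^2e_k].$$
Taylor's formula and the heat equation give
$$\tfrac12\sum_\pm u[t\pm he_k,\ s+h^2e_k]=u[t,s]+O(h^4G(t,s)).$$
Since $u\le\bar u$,
$$\tfrac12\sum_\pm\bar u[t\pm he_k,\ s+h^2e_k]\le\bar u[t,s]+Ch^4G(t,s)+e^{-4K}. \tag{13}$$

**Step 3: chaining.** Let $I(s)=\int_Q\bar u[t,s]g_s(t)\,dt$. By (12), $I(s)\le E$. The inequality $\ln\cosh y\ge y^2/2-y^4/12$ gives, on $Q$,
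$$\tfrac12\sum_\pm g_s(t\pm he_k)=g_s(t)\,e^{-h^2/(2s_k)}\cosh(ht_k/s_k)\ge(1-Ch^4s_0^{-4})\,g_{s+h^2e_k}(t).$$
Integrate (13) against $g_s$ over $Q$. The Gaussian mass outside $Q/2$ is at most $e^{-cK^2}$, and $E\ge e^{-3K}$. So, as long as $s+h^2e_k\in[s_0,S]^d$,
$$I(s+h^2e_k)\le I(s)+Ch^4s_0^{-4}E .$$
The number $S-s_0$ is a multiple of $h^2$, and at most $d/h^2$ steps lead from $s_0$ to $S$. Hence
$$I(S)\le I(s_0)+C\ell^{2B}E.$$

By (∗) for the zero function and by (12), we have $\bar u[t,s_0]\le C\ell^BE$ for $|t|\le\ell^B$. The mass of $g_{s_0}$ outside this ball is at most $e^{-cK^2}$. Thus $I(S)\le C\ell^BE$.

Similarly, (∗) gives $u(o)\ge-C\varepsilon E$ for every $u\in\mathcal U$. Now $|u|\le2\bar u-u$ and $\int u[t,S]g_S(t)\,dt=u(o)$. Therefore
$$\int|u[t,S]|\,g_S(t)\,dt\le C\ell^BE=C\ell\,m(S'),$$
which proves (11).

**Step 4: contradiction.** Iterating (11) $K$ times gives
$$m(K^{-2})\le2e^{-3K}+C\,10^{-K}\le e^{-K}.$$
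Since $g_{K^{-2}}\ge1$ on $[-1/K,1/K]^d$, Lemma A.2 applies to every $u\in\mathcal U$.

Choose $\eta$ whose value of $M$ differs from that of $\eta_*$ by at least $R^{-3}$. The corresponding measure is
$$\psi=e^{-2R^3}\Big(q\sum_ia_i\delta_{X_i}-\sum_ia_i^*\delta_{X_i^*}\Big),\qquad q=\kappa_*/\kappa\le1 .$$
If $q\le e^{-3R^3}$, then $|\int d\psi|\ge e^{-4R^3}$. Otherwise all the coefficients have absolute value in $[e^{-6R^3},1]$. For $\lambda=R^7$, the sample with the larger $M$ then dominates:
$$\Big|\int e^{\lambda z_1}d\psi\Big|\ge e^{-R^8}\big(e^{-6R^3}-ne^{-R^4}\big)\ge e^{-2R^8}.$$
Both cases contradict Lemma A.2. As $h$, $\varepsilon$ and $K$ are fixed powers of $R$, this proves the lower bound under condition 1.

**Step 5: finitely many particles.** We use the following form of Tchakaloff's theorem [19]. Given a finite positive measure and $N$ integrable functions, there is a positive measure with at most $N$ atoms and the same integrals. Its atoms can be taken in any prescribed set of full measure.

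Apply it to a solution $\hat\mu$, to $W$, and to the monomials of degree less than $K^2$ in each of the $2d$ variables. We obtain a feasible $\tilde\mu$ with at most $K^{4d}+1$ atoms and the same penalty.

Consider the functions $x\mapsto g_{v+v'}(t-z)$, for $z\in\mathbb R^d$ and $v'\in[0,2v_+]^d$. They are holomorphic and uniformly bounded on a fixed complex neighborhood of $\mathcal X$. So they lie within $Ce^{-cK^2}$ of the span of these monomials, uniformly on $\mathcal X$. By (5), or by the definition of (ML),
$$J(\tilde\mu)\le\min J+e^{CR^2-cK^2}\le\min J+e^{-4K}$$
on regular samples. Thus condition 2 implies the first inequality in (10). ∎

### B.2 Upper bound

We may assume that $\Delta$ is small. Let $\Lambda=\Delta^{-5}$ and
$$W=e^{\phi},\qquad\phi(t,v)=\Lambda\big(|t|^2+|v_++1-v|^2\big).$$
The atoms $x_j=(t_j,v_j)$ are at Euclidean distance at least $\Delta^2/4$ from each other, so there are at most $\Delta^{-C}$ of them.

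Since $\partial_{v_k}\phi\le-2\Lambda$, we can choose $\zeta_{jk}\in\mathbb C$ with
$$\operatorname{Re}\zeta_{jk}=\partial_{t_k}\phi(x_j),\qquad\operatorname{Re}(\zeta_{jk}^2)=2\partial_{v_k}\phi(x_j),\qquad 1\le\operatorname{Im}\zeta_{jk}\le|\zeta_{jk}|\le C\Lambda .$$
Put
$$Z_j=W(x_j)\exp\sum_k\Big(\zeta_{jk}(t_k-t_{jk})+\tfrac12\zeta_{jk}^2(v_k-v_{jk})\Big),$$
$$Z_{jk}=\big(t_k-t_{jk}+\zeta_{jk}(v_k-v_{jk})\big)Z_j .$$
These functions are caloric, and
$$|Z_j|=We^{-\Lambda|x-x_j|^2}.$$
On $B_j=B(x_j,\Delta^2/12)$, the $C^2$ norms of $Z_i/Z_j$ and $Z_{ik}/Z_j$, summed over $k$ and $i\ne j$, are therefore at most $e^{-c/\Delta}$.

Let $Z=\sum_j(\alpha_jZ_j+\sum_k\beta_{jk}Z_{jk})$ with complex coefficients, and impose
$$(Z/Z_j)(x_j)=z_j,\qquad\operatorname{Re}\nabla(Z/Z_j)(x_j)=0 .$$
This real-linear system is within $e^{-c/\Delta}$ of the block-diagonal map with blocks
$$(\alpha_j,\beta_{jk})\mapsto\big(\alpha_j,\ \operatorname{Re}\beta_{jk},\ \operatorname{Re}(\zeta_{jk}\beta_{jk})\big).$$
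The inverse of that map has norm at most $C\Lambda$. So there is a solution with $|\alpha_j-z_j|+|\beta_{jk}|\le e^{-c/\Delta}$. The function $\eta_z=\operatorname{Re}Z$ is $C\Lambda$-admissible and takes the required values.

Let $z=\mathbf 1$. The function $|Z/Z_j|^2$ has value $1$ and gradient $0$ at $x_j$, and its Hessian has norm at most $1$ on $B_j$. Hence
$$|Z|\le We^{-(\Lambda-1)|x-x_j|^2}\qquad\text{on }B_j.$$
On the rest of $\mathcal X$, $|Z|\le W/2$. Lemma A.6 applies with $N=C\Delta^{-5}$. ∎

## C Proof of Theorem 3.2

### C.1 Lower bound

Change variables by $(t,v)\mapsto(\sqrt Lt,\ L(v-v_-))$, where $L$ is defined by
$$H:=L(v_+-v_-)=2\ln K.$$
This preserves the heat equation and multiplies separations by $\sqrt L\asymp\sqrt{\ln\ln n}$. The new domain contains $[-3,3]\times[0,H]$. Inequality (6) still holds with the integral taken over $[-1,1]$.

Let $h=K^{-2}$. We will choose absolute constants in the following order: $r_0$ small, $q_0$ large, and $\gamma$ small.

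Suppose that the statement fails for $\Delta=\gamma/\sqrt L$. We have $(\ln n)^{-50}\le h/(4L)$. By (2) and (4), every $\gamma$-separated triple then has a certificate $\eta\le W$ that satisfies (6) and touches $W$ within $h$ of its three points.

**Step 1: range of $W$.** For $0\le a\le H-3$, use the triple $(-1,0)$, $(-1,H)$, $(1,a+2)$. The first two contacts give $\operatorname{osc}\eta\ge w(1,H-1)$. The function $W(a)-\eta$ is nonnegative above level $a$, and it is at most $w(a,a+3)$ at the third contact. By (7) and (6),
$$w(a,a+3)>ce^{-K}w(1,H-1). \tag{14}$$

**Step 2: exponential decay.** Let $m_j=w(2jh,2jh+2h)$. There is an index $j_*$ such that
$$b:=2(j_*+1)h\in[H-8,H-2]\qquad\text{and}\qquad m_{j_*+1}\le2m_{j_*}.$$
Otherwise the $m_j$ would more than double at each step in this range. Shifting by $1/h$ cells would then give $w(H-8,H-5)\le2^{-K^2}w(1,H-1)$, contrary to (14).

Put $\omega(v)=W(v)-W(b)$. For $3\le a<b$, sum (9) with $v=(2j-1)h$ over the cells that meet $(a,b)$. Each level belongs to at most $C/h$ of the intervals $(v-1,v+5h)$, and to at most three of the intervals $(v-h,v+5h)$. Using $m_{j_*+1}\le2\omega(a-2)$, we get
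$$\omega(a)\le C\gamma^2w(a-2,b+2h)\le3C\gamma^2\,\omega(a-2). \tag{15}$$

**Step 3: a level with nearly constant rate.** Let $v_1=b-4$. On $[1,v_1]$, define
$$\phi=\ln\omega,\qquad\psi(v)=q_0e^{v_1-v}.$$
By (14), $\phi$ is finite and $0\le\phi-\phi(v_1)\le2K$. Choose $v_*$ at which $\phi-\psi$ is within $1$ of its supremum.

Let $\gamma$ be small in terms of $q_0$. By (15), moving from any $v\in[v_1-1,v_1]$ to $v-2$ increases $\phi-\psi$ by at least $2$. Hence $v_*<v_1-1$. Comparing with $v_1$ gives $\psi(v_*)\le3K$. Since $\psi(2)\ge cK^2$, it follows that $v_*>2$.

Define $\xi$ by $\xi^2/2=\psi(v_*)\in[q_0,3K]$. For $|s|\le1/\xi$,
$$\phi(v_*+s)-\phi(v_*)\le1+\tfrac12\xi^2(e^{-s}-1)\le2-\tfrac12\xi^2s. \tag{16}$$

**Step 4: two atoms in opposite phase.** For $q_0$ large, there is an odd multiple $r$ of $\pi/\xi$ in $[r_0/2,r_0]$. For $\gamma\le r_0/2$, we may take the certificate of the triple
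$$(-r/2,\ v_*-h),\qquad(r/2,\ v_*-h),\qquad(0,\ v_*+3).$$
Put
$$u(t,s)=\frac{\eta(t,v_*+s)-W(b)}{\omega(v_*)} .$$
By monotonicity of $W$, we have $u\ge1$ at the first two contacts and $u\ge0$ at the third.

Fix $|s|\le1/\xi$. The function $\omega(v_*+s)/\omega(v_*)-u$ is nonnegative above level $s$. Apply (7) to it at the third contact, and use (16). This gives
$$\int_{-2}^2|u(t,s)|\,dt\le Ce^{-\xi^2s/2},$$
with $C$ independent of $r_0$, $q_0$ and $\gamma$. Lemma A.5 now yields
$$2\le u(r/2,0)+u(-r/2,0)+C\xi^2h\le Cr_0+C/K .$$
This is false for small $r_0$ and large $n$. ∎

### C.2 Upper bound

**Coordinates.** Let $L=D^2/\Delta^2$, and use the coordinates
$$y=(\theta,\xi),\qquad\theta=\sqrt L\,t,\qquad\xi=De^{L(v_+-v)/2}.$$
Then $W=e^{\xi^2/2}$. The atoms $y_j=(\theta_j,\xi_j)$ satisfy $\xi_j\ge D$ and $|y_i-y_j|\ge D/2$. Distances in $y$ dominate distances in $x$.

Define
$$\Gamma(\xi,\zeta)=\tfrac12(\xi^2-\zeta^2)-\zeta^2\ln(\xi/\zeta)\ \ge\ \tfrac12(\xi-\zeta)^2 .$$
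The function $We^{i\zeta\theta-\Gamma(\xi,\zeta)}$ is a constant multiple of $e^{i\sqrt L\zeta t-L\zeta^2v/2}$, so it is caloric.

For $\xi,\zeta\ge1$, each derivative of $\Gamma$ is bounded by a polynomial in $|\xi-\zeta|$. This follows from
$$\Gamma_\xi=(\xi^2-\zeta^2)/\xi,\qquad\Gamma_\zeta=-2\zeta\ln(\xi/\zeta),\qquad\max(\xi/\zeta,\zeta/\xi)\le1+|\xi-\zeta|.$$

**Wave packets.** Fix a smooth even function $a\ge0$, supported in $[-\frac12,\frac12]$, with $\int a(\omega)e^{-\omega^2}d\omega=1$. Put $m_2=\int\omega^2a(\omega)e^{-\omega^2}d\omega\in(0,\frac14]$. For $l=0,1$, let
$$V_{jl}(y)=\int\omega^la(\omega)\,e^{i\omega(\theta-\theta_j)-\Gamma(\xi,\xi_j+\omega)}\,d\omega .$$
Integration by parts in $\omega$ gives
$$|\partial^\alpha V_{jl}(y)|\le C(1+|y-y_j|)^{-6}\qquad\text{for }|\alpha|\le2,\ \xi\ge1. \tag{17}$$

As $D\to\infty$, the function $V_{jl}(y_j+\cdot)$ converges in $C^2_{\rm loc}$, uniformly in $j$, to
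$$A_l(\theta,\sigma)=\int\omega^la(\omega)e^{i\omega\theta-(\sigma-\omega)^2}d\omega .$$
At the origin,
$$A_0=1,\qquad\nabla A_0=0,\qquad A_1=0,\qquad\nabla A_1=m_2(i,2),$$
and the Hessian of $|A_0|^2$ is $2\operatorname{diag}(-m_2,\,4m_2-2)$, which is negative definite. Also
$$|A_0(\theta,\sigma)|\le A_0(0,\sigma)\le e^{-\sigma^2}\cosh\sigma,$$
and the first inequality is strict for $\theta\ne0$. So $|A_0|<1$ away from the origin, and $A_0\to0$ at infinity.

**Interpolation.** Let
$$V=\sum_je^{i\xi_j(\theta-\theta_j)}(\alpha_jV_{j0}+\beta_jV_{j1}),\qquad E_j=e^{-i\xi_j(\theta-\theta_j)}V .$$
Impose $E_j(y_j)=z_j$ and $\operatorname{Re}\nabla E_j(y_j)=0$.

By (17) and planar packing, the terms $i\ne j$ contribute at most
$$C\max_i(|\alpha_i|+|\beta_i|)\sum_{i\ne j}|y_i-y_j|^{-4}\le CD^{-4}\max_i(|\alpha_i|+|\beta_i|)$$
to the $C^2$ norm of $E_j$ on $B(y_j,1)$. As $D\to\infty$, the system thus converges in $\ell^\infty$ operator norm to the invertible block-diagonal map with blocks
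$$(\alpha_j,\beta_j)\mapsto(\alpha_j,\ -m_2\operatorname{Im}\beta_j,\ 2m_2\operatorname{Re}\beta_j).$$
The convergence is uniform over configurations. Hence there is a solution with $\alpha_j=z_j+o(1)$ and $\beta_j=o(1)$.

Take $z=\mathbf 1$. Then $|E_j|^2$ has value $1$ and gradient $0$ at $y_j$, and it is $C^2$-close to $|A_0(\cdot-y_j)|^2$ on $B(y_j,1)$. Wherever $y_j$ is the nearest atom, (17) also gives $|V(y)|\le|A_0(y-y_j)|+o(1)$ uniformly. For a large absolute $D$, it follows that
$$1-|V(y)|\ge c\min\big(1,\ \min_j|y-y_j|^2\big).$$

Set $\eta_z=W\operatorname{Re}V$. It is a superposition of caloric plane waves. At $v=-\tau^2/2$ it is bounded by $Ce^{\xi^2/2}\le\exp(e^{CL})$. Lemma A.6 applies with $N=e^{C/\Delta^2}$. ∎

## D Proof of Proposition 3.3

Uniformly in $\tau$, we have $c\le-W_0'\le C$ on $[v_-,v_+]$.

**Three components.** Rescale as in Appendix C.1, now with a fixed $L\ge1$ large enough that the domain contains $[-3,3]\times[0,4]$. Take the triple of Lemma A.4 with $v=2$ and $h=\gamma^4$.

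Suppose that a solution lies within $h/(4L)$ of this target. By (2) and (4), its certificate satisfies the hypotheses of Lemma A.4. Then (9) gives $ch\le C\gamma^2h$, which is false for a small fixed $\gamma$.

**Two components.** We have $\Delta\le K^{-7}$. Suppose that $\|\hat\mu-\mu^0\|_{BL}\le\varepsilon/4$, with $\varepsilon=\Delta K^{-7}$. The certificate then touches $W_0$ at points $x_1=(t_1,v_1)$ and $x_2=(t_2,v_2)$ within $\varepsilon$ of the two atoms.

The function $P=W_0(v_-)-\eta$ is nonnegative on $\mathcal X$, and $P(x_1)\le C$. Apply (7) after the same fixed rescaling, and then (6). This gives $\operatorname{osc}\eta\le Ce^K$, so $|P|\le Ce^K$ on $\mathbb R\times[v_-,v_+]$.

Let $\ell=K^{-2}$, and represent $P$ by convolution from the level $v_1-\ell$. Integration points outside $[-T,T]$ contribute at most $e^{-cK^2}$. The kernel comparison in Step 1 of Appendix B.1 gives, within $\ell^2$ of $x_1$,
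$$|\eta_{ttt}|\le C\ell^{-3}\int_{-T}^TP(z,v_1-\ell)\,g_\ell(t_1-z)\,dz+1\le C\ell^{-3}(P(x_1)+1)\le CK^6 .$$

Both contacts are interior, so $\eta_t=0$ and $\eta_{tt}=2W_0'\le-c$ there. Expand $\eta_t$ from $x_1$ to $x_2$, using $\eta_{tv}=\eta_{ttt}/2$. We obtain
$$c\Delta\le CK^6(\Delta^2+\varepsilon)\le C\Delta/K,$$
which is false for large $n$. Since $\varepsilon/4\ge\Delta(\ln n)^{-170}$, the proof is complete. ∎
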